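# Disentanglement with Many Factors: Approximate Identifiability from Independent Support and Low Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Causally disentangled factors can be correlated, but under positivity they have independent support. This property alone does not identify the factors of a nonlinear generator. We show that it identifies them approximately, with dimension-free constants, when the generator and its inverse have low curvature per factor. We consider $d$ bounded scalar factors with a hidden confounder that acts in a Lipschitz way and satisfies strict positivity. The decoder and the encoder are nonparametric and obey dimension-free bounds on two derivatives. Suppose two such models have curvature at most $\kappa$ per factor and generate data within Wasserstein distance $\varepsilon\sqrt d$. Then their factors agree up to order and sign, with average error $O(\kappa+\varepsilon^{1/300})$. The dependence on $\kappa$ is optimal. The curvature is $O(d^{-1/2})$ for all encoder–decoder pairs that are uniformly smooth on the scale of the whole dataset. Up to a logarithmic factor, the same holds in expectation for randomly oriented, well-conditioned smooth networks of bounded depth. For each fixed $\delta>0$, polynomially many samples from one observational dataset suffice to recover the factors with average error $\delta+O(\kappa)$. The estimator is not computationally efficient.

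## 1 Introduction

Unsupervised disentanglement seeks to recover the factors $\mathbf Z=(Z_1,\ldots,Z_d)$ that generated an observation $\mathbf X=g(\mathbf Z)\in\mathbb R^m$. For example, $\mathbf X$ may be the expression profile of a cell, and each $Z_j$ the activity of one of several hundred pathways. The decoder $g$ is nonlinear and unknown. The factors are usually correlated, because an unobserved cell state affects many of them at once.

Wang and Jordan (2021) proposed a way to handle this correlation. They started from the causal definition of Suter et al. (2019), in which factors may share a confounder but do not cause one another. Under positivity, they showed, such factors have *independent support*: their joint support is a box. This suggests learning a representation whose support is also a box.

Does that representation recover the factors? In general it does not. Ghosh et al. (2022), following Hyvärinen and Pajunen (1999), twist a disc inside a square. The twist mixes two factors and preserves their distribution. The revised identifiability theorem of Wang and Jordan excludes it through assumptions on the map *between* two representations. Ghosh et al. point out that it is unclear what this means for the process generating the data.

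In this work, we give conditions on the generating process under which independent support approximately identifies the factors. The conditions become easier to meet as the number of factors grows.

The reason is a separation of scales. A box with $d$ sides of unit length has diameter $\sqrt d$. A map can therefore be strongly nonlinear across the dataset and still be nearly affine over the range of any one factor. A twist, in contrast, must bend within that range. Independent support fixes what a representation does at the two ends of each factor's range, and low curvature then fixes what it does in between.

For exactly matching supports this argument is elementary. But exact supports cannot be checked in high dimensions. With fewer than $e^{cd}$ uniform samples from $[-1,1]^d$, for a small constant $c$, a given vertex is likely to be at distance at least $\sqrt d$ from all of them. A statistical theory must tolerate a small constant error *per coordinate*. Such an error has total size $\varepsilon\sqrt d$, which is far larger than a side of the box.

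We prove three results, for models with strict positivity, Lipschitz confounding and dimension-free derivative bounds (Definitions 1–3).

1. **The ends of the factors are identified.** If two models generate data within Wasserstein distance $\varepsilon\sqrt d$, they agree on where their factors take extreme values, up to an average error $O(\varepsilon^{1/300})$. This does not require small curvature (Theorem 4a).
2. **Low curvature identifies the factors.** If both models have curvature at most $\kappa$ per factor, their factors agree up to an average error $O(\kappa+\varepsilon^{1/300})$ (Theorem 4b). The term $\kappa$ cannot be improved (Proposition 8). It vanishes as $d\to\infty$ in natural classes that are far from linear (Propositions 6 and 7).
3. **One dataset of polynomial size suffices.** For fixed $\delta$, error $\delta+O(\kappa)$ is attainable with a number of samples polynomial in the dimensions of the data, the factors and the confounder. The bound is uniform over the nonparametric class (Theorem 5).

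**Related work.** We contrast these results with four lines of research.

*Independent support.* Linear mixtures of dependent bounded sources are the subject of bounded component analysis (Cruces, 2010). Ahuja et al. (2023) obtain identifiability from independent support for polynomial decoders under a rank condition. Roth et al. (2023) develop a pairwise support penalty and study it empirically. Our decoders need not lie in a finite-dimensional family, and our conclusion survives an inexact fit.

*Restricted mixing functions.* Exact identifiability from one distribution has been studied for conformal and orthogonal maps (Buchholz et al., 2022; Simon et al., 2026), piecewise affine maps (Kivva et al., 2022), and decoders with limited interactions (Lachapelle et al., 2023; Matthes et al., 2025). Discontinuities and kinks of the latent density are used by Barin-Pacela et al. (2024) and Manring and Huang (2026). We also use a discontinuity, namely the edge of the support. We impose no orthogonality, sparsity or analyticity.

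*Approximate identifiability.* The closest results are those of Buchholz and Schölkopf (2024) and Nelson et al. (2026). They recover *independent* factors when the mixing is close to a local isometry, with constants that depend on the dimension. We allow confounded factors and any fixed amount of distortion, with constants free of the dimension. Preferring weakly nonlinear solutions is an older idea (Zhang and Chan, 2008). Cui and Xu (2026) prove asymptotic identifiability in another regime, where the decoder is parametric and the number of observed variables grows.

*Tools.* We use integration by parts in the style of Malliavin calculus, low-degree approximation (Linial et al., 1993), and minimum-distance estimation (Yatracos, 1985). Polynomial approximation is also used for Wasserstein learning in the preprint arXiv:2612.27425. Liu et al. (2020) observed that the outputs of wide networks have small Hessians, a phenomenon related to Proposition 6b.

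**This paper.** Section 2.1 defines the models. Section 2.2 states the identifiability theorem and explains its proof. Section 2.3 gives the finite-sample guarantee, and Section 2.4 gives examples and a lower bound. Section 3 discusses limitations. All proofs are in the supplementary materials.

## 2 Unsupervised Disentanglement: Identifiability with Many Factors

Let $Q=[-1,1]^d$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The Wasserstein distance with Euclidean cost is $W_1$. The point $\mathbf z^{j\to t}$ is $\mathbf z$ with its $j$th coordinate set to $t$.

### 2.1 Defining the Model Class

We first specify the smoothness of decoders and encoders. Throughout, $L\ge1$ is fixed and need not be close to one.

**Definition 1 (Regular maps).** A $C^2$ map $u:\mathbb R^{n_1}\to\mathbb R^{n_2}$ is *$L$-regular* if, at every point,

$$\text{(R1) } \|Du\|\le L,\qquad \text{(R2) } \|D^2u[v,\cdot]\|_F\le L|v|,\qquad \text{(R3) } |D^2u[M]|\le L\|M\|_F$$

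for all vectors $v$ and all matrices $M$ of rank at most $d$. Here $D^2u[M]=\sum_{a,b}M_{ab}\,\partial_a\partial_bu$.

A coordinate-wise activation with two bounded derivatives satisfies these bounds at any width. By the chain rule, the composition of two $L$-regular maps is $2L^3$-regular. Smooth networks of bounded depth and bounded spectral norms are therefore regular.

Next we give a quantitative version of causal disentanglement.

**Definition 2 (Disentangled models).** A model $(F,g,f)$ in the class $\mathcal M_L$ generates data by

$$Z_j\leftarrow F_j(\mathbf C,U_j),\quad j=1,\ldots,d,\qquad \mathbf X\leftarrow g(\mathbf Z),$$

where $(\mathbf C,\mathbf U)$ is uniform on $[-1,1]^{K+d}$, and the following conditions hold:

1. (strict positivity) Each $F_j(\mathbf c,\cdot)$ is an increasing bijection of $[-1,1]$ with difference quotients in $[1/L,L]$.
2. (Lipschitz confounding) Each $F_j(\cdot,u)$ is $L$-Lipschitz.
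3. (regularity) The decoder $g:\mathbb R^d\to\mathbb R^m$ and the encoder $f:\mathbb R^m\to\mathbb R^d$ are $L$-regular, with $f\circ g=\mathrm{id}$ on $Q$ and $|g(0)|\le L\sqrt d$.

Given $\mathbf C$, the factors are independent, with densities between $1/(2L)$ and $L/2$. Averaging over $\mathbf C$ gives

$$\frac1{2L}\le p(z_j\mid \mathbf z_{-j})\le\frac L2,\qquad z_j\in[-1,1].\tag{1}$$

In particular, $\mathbf Z$ has independent support. The confounder is unobserved, may have any dimension $K$, and may affect every factor.

The last definition measures curvature one factor at a time.

**Definition 3 (Flatness).** A model in $\mathcal M_L$ is *$\kappa$-flat* if

$$\frac1d\sum_{j=1}^d\mathbb E\,|\partial_j^2g(\mathbf Z)|\le\kappa
\qquad\text{and}\qquad
\frac1d\sum_{j=1}^d\|\nabla^2f_j(\mathbf x)\|\le\omega(\mathbf x)\ \text{ for all }\mathbf x,$$

for some $(L/\sqrt d)$-Lipschitz function $\omega$ with $\mathbb E\,\omega(\mathbf X)\le\kappa$.

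In the running example, varying a typical pathway moves the expression profile along a nearly straight path. The direction of that path can still depend on the other pathways. The second condition asks a typical encoder coordinate to have a small Hessian near the data.

### 2.2 Identifying the Factors from Observational Data

We compare the true model with a second model that fits the data approximately. Since $g(Q)$ has diameter of order $\sqrt d$, we measure the fit by $W_1/\sqrt d$.

**Theorem 4 (Dimension-free identifiability from independent support).** *Let $\gamma=1/300$. For each $L$ there is a constant $A_L$ with the following property. Let $(F,g,f)$ and $(F',g',f')$ be models in $\mathcal M_L$ with the same $d$ and $m$, and suppose*

$$W_1(P_{\mathbf X},P_{\mathbf X'})\le\varepsilon\sqrt d .$$

*Then there are a permutation $\pi$ and signs $s_j\in\{\pm1\}$ such that:*

*(a) (extreme values)*

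$$\frac1d\sum_{j=1}^d\sum_{t=\pm1}\mathbb E\min\Big\{1,\ \big|s_jf'_{\pi(j)}\big(g(\mathbf Z^{j\to t})\big)-t\big|\Big\}\le A_L\,\varepsilon^\gamma;$$

*(b) (factors) if both models are $\kappa$-flat, then*

$$\frac1d\sum_{j=1}^d\mathbb E\,\big|s_jf'_{\pi(j)}(\mathbf X)-Z_j\big|\le A_L\,(\kappa+\varepsilon^\gamma).$$

The proof is in Appendices A and B. The constant does not depend on $d$, on $m$, or on the dimensions of the two confounders.

Part (a) has a causal reading. The vector $\mathbf Z^{j\to t}$ has the law of the factors under $\mathrm{do}(Z_j=t)$. So when a typical factor is pushed to an end of its range, one fixed learned coordinate moves to the corresponding end. This holds although the second model fits only observational data.

To see why the theorem is plausible, suppose that $h=f'\circ g$ is a diffeomorphism of $Q$ onto itself. Its derivative carries tangent cones onto tangent cones, so $h$ permutes the facets of $Q$. Opposite facets are the only disjoint ones, so they remain opposite. After relabeling, $h_j(\mathbf z)-z_j$ thus vanishes at $z_j=\pm1$. Linear interpolation gives

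$$|h_j(\mathbf z)-z_j|\le\tfrac12\sup|\partial_j^2h_j|.$$

For $\varepsilon>0$ this argument is unavailable. The map $h$ need not preserve $Q$ or be injective, and the data say little about vertices. We replace it with three probabilistic steps.

First, write the true factor $Z_j$ approximately as a function of the learned factors. It lies within $r$ of its maximum with probability of order $r$. We show that a smooth function whose gradient is spread over two or more coordinates can do so only with probability $o(r)$, uniformly in $d$. Near its maximum, $Z_j$ therefore depends locally on a single learned coordinate.

Second, that coordinate might change from one part of the facet to another. An isoperimetric inequality in $(\mathbf C,\mathbf U)$ shows that one choice prevails.

Third, we repeat the argument with the two models exchanged. Positivity forces the two resulting maps on facets to be inverse to each other and to preserve opposite pairs.

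### 2.3 Learning the Factors from a Single Dataset

Theorem 4 asks only for a constant accuracy per coordinate. At that accuracy, the whole class $\mathcal M_L$ has polynomial metric entropy. This leads to a finite-sample guarantee, which also allows noisy observations.

**Theorem 5 (Recovery from polynomially many samples).** *Fix $L,d,m,K$, a curvature bound $\kappa\ge0$, and $\delta,\beta\in(0,1)$. There is an estimator with the following property. Let $(\mathbf Z,\mathbf X)$ come from any $\kappa$-flat model in $\mathcal M_L$ with these dimensions. Let $\tilde{\mathbf X}$ be any random vector with $\mathbb E|\tilde{\mathbf X}-\mathbf X|\le\nu\sqrt d$, where $\nu\le1$. Given*

$$n\ \ge\ m\,(K+d+1)^{A_L\delta^{-2/\gamma}}\log(2/\beta)$$

*independent copies of $\tilde{\mathbf X}$, the estimator returns an encoder $\hat f$ that satisfies, with probability at least $1-\beta$,*

$$\min_{\pi,s}\ \frac1d\sum_{j=1}^d\mathbb E\,\big|s_j\hat f_{\pi(j)}(\tilde{\mathbf X})-Z_j\big|\le\delta+A_L(\kappa+\nu^\gamma).$$

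*The expectation is over a new observation, and $A_L$ depends only on $L$.*

The proof is in Appendix C. The estimator selects, from a finite net of flat models, the one that best matches the sample on a finite set of Lipschitz test functions. It uses no labels, environments or interventions, and it does not need to recover the confounder.

### 2.4 Examples and Limits

#### 2.4.1 Which decoders are flat?

The next result gives two classes whose curvature per factor decreases with $d$. In both, $F$ is any mechanism satisfying conditions 1 and 2 of Definition 2 with constant $B\ge1$.

**Proposition 6 (Many factors ⇒ low curvature).**

*(a) (smooth maps) Let $g_0:\mathbb R^d\to\mathbb R^m$ and $f_0:\mathbb R^m\to\mathbb R^d$ be $C^2$ maps. Suppose each satisfies $\|Du\|\le B$ and $|D^2u[v,w]|\le B|v||w|$. Suppose also that $f_0\circ g_0=\mathrm{id}$ on the unit ball and $|g_0(0)|\le B$. Then*

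$$g(\mathbf z)=\sqrt d\,g_0(\mathbf z/\sqrt d),\qquad f(\mathbf x)=\sqrt d\,f_0(\mathbf x/\sqrt d)$$

*define a $(B/\sqrt d)$-flat model in $\mathcal M_B$.*

*(b) (randomly oriented networks) Let $d\ge2$ and $G=T_N\circ\sigma\circ\cdots\circ\sigma\circ T_1$. Here the $T_l$ are injective affine maps with singular values in $[1/B,B]$ and offsets of norm at most $B\sqrt d$. The coordinate-wise activation $\sigma$ is $C^3$, with $\sigma(0)=0$, $\sigma'\in[1/B,B]$ and $|\sigma''|,|\sigma'''|\le B$. Let $g(\mathbf z)=G(W\mathbf z)$, where $W$ is a Haar-distributed orthogonal matrix. Then $g$ has an encoder with which the model is in $\mathcal M_L$ and is $\kappa(W)$-flat, where*

$$\mathbb E\,\kappa(W)\le A\sqrt{\log(2m)/d}.$$

*The constants $L$ and $A$ depend only on $B$ and the depth $N$.*

The rescaling in (a) places the latent box inside the unit ball. Theorem 4 then says that *any fixed smoothness bound on this scale identifies the factors up to error $O(d^{-1/2})$*.

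In (b), all weights other than the input orientation are arbitrary within the stated bounds. The competing model in Theorem 4 must be flat, but it need not be a network.

#### 2.4.2 Are flat decoders nearly linear?

They need not be. Affine encoders can remain almost uninformative about a third of the factors while the error in Theorem 4 tends to zero.

**Proposition 7 (Failure of affine encoders).** *For each $\lambda>0$ there is $B$ such that the following holds for all large multiples $d$ of three. There is a model as in Proposition 6a, with $m=d$, in which $d/3$ of the factors have absolute correlation at most $\sqrt6/\lambda$ with every affine function of $\mathbf X$.*

#### 2.4.3 Can the curvature term be removed?

It cannot, even if we allow coordinate-wise transformations. The example is a weak version of the twist used by Hyvärinen and Pajunen (1999) and Ghosh et al. (2022).

**Proposition 8 (The curvature term is optimal).** *There are absolute constants $L_0$ and $c>0$ with the following property. For every even $d=m$ and every $\kappa\in[0,1]$, there are two $\kappa$-flat models in $\mathcal M_{L_0}$ with the same data distribution such that*

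$$\mathbb E\,|f_i'(\mathbf X)-\psi(Z_j)|\ge c\kappa$$

*for all $i,j$ and all measurable $\psi$.*

For $L\ge L_0$ and even $d=m$, the worst-case identification error of the $\kappa$-flat class is therefore of order exactly $\kappa$.

Flatness also cannot replace independent support. If $\mathbf Z$ is uniform on a ball, every rotation gives an equally good representation with zero curvature.

## 3 Discussion

Independent support and smoothness play separate roles in disentanglement. Within the regular class, the support determines the extreme values of the factors, and does so stably in any dimension. Curvature controls the remaining ambiguity. With many factors that ambiguity can be small even when the decoder is far from linear.

The results have several limits. Recovery is approximate and is averaged over factors. The factors must be scalar and continuous, and their number must be known. The bound in Theorem 4b is uninformative for a few strongly curved factors, such as the position and orientation of one object in an image. The exponent $\gamma$ is not optimized, so the polynomial in Theorem 5 has very large degree.

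Two questions remain open. One is the best exponent in Theorem 4. The other is whether an efficient algorithm, such as a generative model with a box-supported prior and a curvature penalty, can attain a similar guarantee.

# Supplementary Materials

We write $x\lesssim y$ if $x\le Ay$ for a constant $A$ that depends only on $L$. Derivatives of Lipschitz functions are taken almost everywhere. The standard basis vectors are $\mathbf e_i$.

## A Two Lemmas for Theorem 4

The first lemma controls the gradient of a function near the top of its range.

**Lemma 9 (Edges and corners).** *Let $\mathbf V$ be the factor vector of a model in $\mathcal M_L$, and let $\Lambda=2L^3$. Let $\varphi\in C^2(\mathbb R^d)$ satisfy $|\nabla\varphi|\le\Lambda$ and $\|\nabla^2\varphi\|_F\le\Lambda$. Put*

$$b=\nabla\varphi(\mathbf V),\qquad \Gamma=\sum_i(1-|V_i|)\,b_i^2 .$$

*Then, for all $t\in\mathbb R$ and $\xi\in(0,1]$,*

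$$\mathbb E\big[\Gamma\,\mathbb 1\{\varphi(\mathbf V)>t\}\big]\lesssim\big\|(\varphi(\mathbf V)-t)_+\big\|_{L^{4/3}},\tag{2}$$

$$\mathbb E\sum_{i\ne l}b_i^2b_l^2\,\mathbb 1\{|V_i|,|V_l|\ge1-\xi\}\lesssim\xi^{3/2}.\tag{3}$$

*Proof.* We begin with (2). Condition on the confounder, so that $V_i=F_i(u_i)$ with $\mathbf u$ uniform on $Q$. Define a Lipschitz vector field on $Q$ by

$$v_i(\mathbf u)=\lambda(1-u_i^2)\,b_i,\qquad\lambda=1/(6\Lambda L).$$

Its derivatives are

$$\partial_lv_i=\lambda\big[-2u_ib_i\,\mathbb 1\{i=l\}+(1-u_i^2)\,\varphi_{il}\,F_l'\big].$$

Hence $\|Dv\|_F\le\lambda(2\Lambda+\Lambda L)\le1/2$. Also $|v_i|\le1-|u_i|$. The two maps $\mathbf u\mapsto\mathbf u\pm v(\mathbf u)$ are therefore injective and send $Q$ into $Q$. The area formula gives $\mathbb E\det(I\pm Dv)\le1$.

For $\|M\|_F\le1/2$, the power series of the logarithm gives $\log\det(I+M)\ge\operatorname{tr}M-\|M\|_F^2$. It follows that

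$$\mathbb E\,e^{\pm\operatorname{div}v}\le e^{1/4},\qquad\text{and so}\qquad\mathbb E(\operatorname{div}v)^4\le24e^{1/4}.$$

Let $\psi(\mathbf u)=(\varphi(\mathbf V)-t)_+$. Since $v_i=0$ at $u_i=\pm1$, integration by parts gives

$$\mathbb E[\nabla\psi\cdot v]=-\mathbb E[\psi\operatorname{div}v].$$

Using $F_i'\ge1/L$ and $1-|V_i|\le L(1-u_i^2)$, we have

$$\nabla\psi\cdot v=\lambda\,\mathbb 1\{\varphi(\mathbf V)>t\}\sum_i(1-u_i^2)F_i'\,b_i^2\ \ge\ \lambda L^{-2}\,\Gamma\,\mathbb 1\{\varphi(\mathbf V)>t\}.$$

Averaging over the confounder and applying Hölder's inequality proves (2).

For (3), fix $i\ne l$ and condition on the confounder and all other coordinates. The density of $(V_i,V_l)$ on $[-1,1]^2$ is bounded above and below by constants depending on $L$. The event in (3) is a set of area $4\xi^2$. Apply Hölder's inequality and the embedding $W^{1,2}([-1,1]^2)\subset L^8$ to $w_{il}=b_ib_l$. After removing the conditioning, we obtain

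$$\mathbb E\big[w_{il}^2\,\mathbb 1\{|V_i|,|V_l|\ge1-\xi\}\big]\lesssim\xi^{3/2}\,\mathbb E\big[w_{il}^2+(\partial_iw_{il})^2+(\partial_lw_{il})^2\big].$$

Now sum over $i\ne l$. We have $\sum w_{il}^2\le\Lambda^4$. Since $\partial_iw_{il}=\varphi_{ii}b_l+b_i\varphi_{il}$, we also have $\sum(\partial_iw_{il})^2\le4\Lambda^4$. The last term is symmetric. ∎

The second lemma concerns a function that usually lies in a union of separated sets. It shows that one of the sets carries nearly all the mass.

**Lemma 10 (One label prevails).** *Let $Y$ be a Lipschitz map from a box with sides of length at most two to $\mathbb R^d$. Give the box the uniform distribution. Let $B_1,\ldots,B_N$ be closed sets at pairwise distance at least $a>0$, and let $p=P(Y\notin\bigcup_nB_n)$. Then*

$$1-\max_nP(Y\in B_n)\le p+\frac2a\sqrt{p\;\mathbb E\|DY\|_F^2}.$$

*Proof.* Under the standard Gaussian measure in any dimension, Lipschitz functions satisfy $\mathbb E|u-\mathbb Eu|\le\sqrt{\pi/2}\,\mathbb E|\nabla u|$ (Pisier, 1986). The uniform law on the box is the image of that measure under a $\sqrt{2/\pi}$-Lipschitz map. Hence $\mathbb E|u-\mathbb Eu|\le\mathbb E|\nabla u|$ on the box.

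Let $\theta=1-p-\max_nP(Y\in B_n)$, and assume $\theta>0$. Split the sets into two groups by adding each in turn to the lighter group. The two masses differ by at most $\max_nP(Y\in B_n)$, so both are at least $\theta/2$.

Let $B$ be the union of the first group, and put $u=\min\{1,\operatorname{dist}(Y,B)/a\}$. Then $u=0$ on the first group and $u=1$ on the second. On these level sets, $\nabla u=0$ almost everywhere. Thus

$$\frac\theta2\le\mathbb E|u-\mathbb Eu|\le\frac1a\,\mathbb E\Big[\|DY\|_F\,\mathbb 1\Big\{Y\notin\bigcup_nB_n\Big\}\Big].$$

The Cauchy–Schwarz inequality finishes the proof. ∎

## B Proof of Theorem 4

Realize the two models on one probability space, with $\mathbb E|\mathbf X-\mathbf X'|\le\varepsilon\sqrt d$. Both observations have norm at most $2L\sqrt d$, so $\mathbb E|\mathbf X-\mathbf X'|^2\le4L\varepsilon d$.

The maps $h=f'\circ g$ and $k=f\circ g'$ are $\Lambda$-regular maps of $\mathbb R^d$, with $\Lambda=2L^3$. They satisfy

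$$|h(\mathbf Z)-\mathbf Z'|\le L|\mathbf X-\mathbf X'|,\qquad|k(\mathbf Z')-\mathbf Z|\le L|\mathbf X-\mathbf X'|.\tag{4}$$

By (R3), each coordinate of $h$ or $k$ satisfies the hypotheses of Lemma 9. By (R2), $Dh$ and $Dk$ are $\Lambda$-Lipschitz in the Frobenius norm.

The left sides in the theorem are $\lesssim1$ by (4). We may therefore assume that $\varepsilon$ is smaller than a constant depending on $L$. We may also assume $\varepsilon>0$, since there are finitely many signed permutations and the case $\varepsilon=0$ follows by a limit. Set

$$r=\varepsilon^{1/5},\qquad p=r^{1/20},\qquad q=p^{1/3}=\varepsilon^\gamma,\qquad a=1/(8\Lambda).$$

**Step 0: Most indices are good.** Let $[t]$ denote $t$ clipped to $[-1,1]$. Define vectors in $\mathbb R^d$ by

$$\ell_j(\mathbf y)=\big(|\partial_ik_j(\mathbf y)|\,[y_i]\big)_{i=1}^d,\qquad Y_j=\ell_j\circ h.$$

The columns of $Dk$ have norm at most $\Lambda$. Hence the matrix with rows $\ell_j$ is a $2\Lambda$-Lipschitz function of $\mathbf y$ in the Frobenius norm. The matrix with rows $Y_j$ is then $2\Lambda^2$-Lipschitz. Put

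$$\begin{aligned}\eta_j^2=\mathbb E\Big[&|k_j(\mathbf Z')-Z_j|^2+|k_j(h(\mathbf Z))-Z_j|^2\\&+|\nabla k_j(\mathbf Z')-\nabla k_j(h(\mathbf Z))|^2+|\ell_j(\mathbf Z')-Y_j(\mathbf Z)|^2\Big].\end{aligned}$$

Also put $\mathcal E_j=\mathbb E\|D(Y_j\circ F)\|_F^2$, where the derivative is in $(\mathbf C,\mathbf U)$. By (4) and the Lipschitz bounds,

$$\sum_j\eta_j^2\lesssim\varepsilon d,\qquad\sum_j\mathcal E_j\le4\Lambda^4\,\mathbb E\|DF\|_F^2\le8\Lambda^4L^2d.$$

Call $j$ *good* if $\eta_j\le r^2$ and $\mathcal E_j\le1/q$. The number of other indices is $\lesssim(\varepsilon r^{-4}+q)d\lesssim qd$. Define the good indices of the second model by exchanging the two models.

In Steps 1–3 we fix a good $j$ and treat the facet $z_j=1$. The facet $z_j=-1$ is treated in the same way, with $-k_j$ in Lemma 9. Write

$$\mathbf Z^+=\mathbf Z^{j\to1},\qquad E=\{Z_j\ge1-r\},\qquad b=\nabla k_j(\mathbf Z'),\qquad\Gamma=\sum_i(1-|Z_i'|)\,b_i^2.$$

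By (1),

$$r/(2L)\le P(E\mid\mathbf Z^+)\le Lr/2.\tag{5}$$

**Step 1: Near a facet, the gradient has one large coordinate.** Since $\eta_j\le r^2$,

$$\|(k_j(\mathbf Z')-1+2r)_+\|_{L^{4/3}}\le\|(Z_j-1+2r)_+\|_{L^{4/3}}+\eta_j\lesssim r^{7/4}.$$

On $E$ we have $k_j(\mathbf Z')>1-2r$, except on an event of probability at most $\eta_j^2/r^2\le r^2$. Apply (2) with $\mathbf V=\mathbf Z'$ and $t=1-2r$. As $\Gamma\le\Lambda^2$, we obtain

$$\mathbb E[\Gamma\,\mathbb 1_E]\lesssim r^{7/4}.\tag{6}$$

Let $\xi=r^{7/10}$. Write $b=b^{\rm in}+b^{\rm out}$, where $b^{\rm out}$ keeps the coordinates with $|Z_i'|\ge1-\xi$. Put $\Delta=\sum_{i\ne l}(b_i^{\rm out})^2(b_l^{\rm out})^2$. By (6) and (3),

$$\mathbb E\big[|b^{\rm in}|^2\,\mathbb 1_E\big]\lesssim r^{7/4}/\xi=rp,\qquad\mathbb E\Delta\lesssim\xi^{3/2}=rp.\tag{7}$$

We also need a lower bound on $|b|$. Consider $R(t)=k_j(h(\mathbf Z^{j\to t}))-t$ on $[-1,1]$. Regularity gives $|R''|\lesssim1$, and (1) gives $\mathbb E\int R^2\le2L\eta_j^2$. If $|R'(Z_j)|\ge1/2$, then $|R'|\ge1/4$ on an interval of length $\gtrsim1$, so $\int R^2\gtrsim1$. Hence, outside an event of probability $\lesssim r^4$,

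$$\nabla k_j(h(\mathbf Z))\cdot\partial_jh(\mathbf Z)=1+R'(Z_j)\ge1/2.$$

This implies $|\nabla k_j(h(\mathbf Z))|\ge4a$. By the definition of $\eta_j$, it follows that $P(|b|<3a)\lesssim r^4$.

Combine this bound with (7) and Markov's inequality. On $E$, outside an event of probability $\lesssim rp$,

$$|b|\ge3a,\qquad|b^{\rm in}|\le a/200,\qquad\sqrt\Delta\le a^2/100.$$

In that case $|b^{\rm out}|\ge2a$. Let $i$ index an entry of $b^{\rm out}$ of largest absolute value. Then

$$\Delta=\sum_l(b_l^{\rm out})^2\big(|b^{\rm out}|^2-(b_l^{\rm out})^2\big)\ge|b^{\rm out}|^2\,|b^{\rm out}-b_i\mathbf e_i|^2.$$

Consequently $|b-b_i\mathbf e_i|\le a/100$, $|b_i|\ge2a$, and $|Z_i'|\ge1-\xi\ge1/2$. So $\ell_j(\mathbf Z')$ lies within $a/100$ of the union $\mathcal R$ of the $2d$ rays

$$\mathcal R_{i,s}=\{st\,\mathbf e_i:t\ge a\},\qquad i=1,\ldots,d,\quad s=\pm1.$$

On $E$ we have $|Y_j(\mathbf Z)-Y_j(\mathbf Z^+)|\le2\Lambda^2r\le a/100$. The definition of $\eta_j$ then gives

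$$P\big(E,\ |\ell_j(\mathbf Z')-Y_j(\mathbf Z^+)|>a/50\big)\lesssim r^4.\tag{8}$$

Thus $P\big(E,\ \operatorname{dist}(Y_j(\mathbf Z^+),\mathcal R)>a/20\big)\lesssim rp$. By (5),

$$P\big(\operatorname{dist}(Y_j(\mathbf Z^+),\mathcal R)>a/20\big)\lesssim p.\tag{9}$$

**Step 2: One ray prevails on the facet.** Let $\tau=a/(40\Lambda^2L)$, and condition on $U_j\ge1-\tau$. Then $(\mathbf C,\mathbf U)$ is uniform on a box, on which

$$|Y_j(\mathbf Z)-Y_j(\mathbf Z^+)|\le2\Lambda^2L\tau=a/20.$$

The conditioning does not change the law of $\mathbf Z^+$, which is a function of $(\mathbf C,\mathbf U_{-j})$.

The closed $a/10$-neighborhoods of the rays are at pairwise distance at least $a$. By (9), $Y_j(\mathbf Z)$ misses their union with conditional probability $\lesssim p$. The conditional mean of $\|D(Y_j\circ F)\|_F^2$ is at most $2\mathcal E_j/\tau\lesssim1/q$.

Since $\sqrt{p/q}=q$, Lemma 10 yields a pair $(i,s)$ such that $Y_j(\mathbf Z)$ lies within $a/10$ of $\mathcal R_{i,s}$, except with conditional probability $\lesssim q$. Therefore

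$$P\big(\operatorname{dist}(Y_j(\mathbf Z^+),\mathcal R_{i,s})>3a/20\big)\lesssim q.\tag{10}$$

Identify the pair $(j,t)$ with the facet $\{z_j=t\}$, and define $\alpha(j,1)=(i,s)$. Define $\alpha(j,-1)$ in the same way.

For this index $i$, we have $|\partial_ik_j(h(\mathbf Z))|\ge a/2$ with probability at least $\tau/4$. On the other hand, $\sum_{j'}(\partial_ik_{j'})^2\le\Lambda^2$ everywhere. Hence

$$\text{each index }i\text{ occurs in }\alpha(S)\text{ for}\lesssim1\text{ facets }S.\tag{11}$$

**Step 3: The facet is mapped close to a facet.** By (5), (8) and (10), $\ell_j(\mathbf Z')$ lies within $a/2$ of $\mathcal R_{i,s}$ on $E$, outside an event of probability $\lesssim rq$. When it does, $s|b_i|Z_i'\ge a/2$. This gives $sZ_i'>0$ and $|b_i|\ge a/2$, so $1-sZ_i'\le4\Gamma/a^2$. Using (6),

$$\mathbb E[(1-sZ_i')\,\mathbb 1_E]\lesssim rq.$$

Suppose that $i$ is good for the second model. Then $\mathbb E|h_i(\mathbf Z)-Z_i'|\le r^2$. On $E$,

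$$|h_i(\mathbf Z^+)-s|\le\Lambda r+|h_i(\mathbf Z)-Z_i'|+(1-sZ_i').$$

Integrating over $E$ and using (5) gives

$$\mathbb E\,|h_i(\mathbf Z^+)-s|\lesssim q.\tag{12}$$

**Step 4: The facet map is a signed permutation on most indices.** Exchanging the two models gives a facet map $\alpha'$ in the other direction. Call $j$ *matched* if $j$ is good and, for both signs $t$, the indices of $\alpha(j,t)$ and $\alpha'(\alpha(j,t))$ are good. By (11) and its counterpart for $\alpha'$, the number of unmatched indices is $\lesssim qd$.

For a facet $S=(j,t)$, let $\rho_S(\mathbf z)=1-tz_j$. Suppose $j$ is matched, and put $S'=\alpha(S)$ and $S''=\alpha'(S')$. By (12), its counterpart, and the Lipschitz bounds on $h$ and $k$,

$$\rho_{S'}(\mathbf Z')\le\Lambda\rho_S(\mathbf Z)+\zeta_S,\qquad\rho_{S''}(\mathbf Z)\le\Lambda\rho_{S'}(\mathbf Z')+\zeta'_S.\tag{13}$$

Here $\zeta_S,\zeta_S'$ are nonnegative random variables with means $\lesssim q$. For example, if $S'=(i,s)$, we take $\zeta_S=|Z_i'-h_i(\mathbf Z)|+|h_i(\mathbf Z^{j\to t})-s|$.

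Let $t_0=1/(4\Lambda^2L)$. If $S''\ne S$, then (1) shows that the event

$$\{\rho_S(\mathbf Z)\le t_0,\ \ \rho_{S''}(\mathbf Z)\ge2\Lambda^2t_0\}$$

has probability at least $t_0/(4L)$. On this event, (13) gives $\Lambda\zeta_S+\zeta_S'\ge\Lambda^2t_0$. This contradicts the bound on the means when $\varepsilon$ is small. Thus $S''=S$.

In particular, the facets $\alpha(j,1)$ and $\alpha(j,-1)$ are distinct. Suppose they are not opposite. Then $\mathbf Z'$ lies within $t_0$ of both with probability at least $(t_0/(2L))^2$. On that event, (13) gives

$$2=\rho_{(j,1)}(\mathbf Z)+\rho_{(j,-1)}(\mathbf Z)\le2\Lambda t_0+\zeta'_{(j,1)}+\zeta'_{(j,-1)},$$

which is again impossible for small $\varepsilon$.

Hence $\alpha(j,t)=(\pi(j),ts_j)$ for an index $\pi(j)$ and a sign $s_j$. The identity $S''=S$ makes $\pi$ injective on the matched indices. Extend it to a permutation, and choose the remaining signs arbitrarily. Part (a) follows from (12) and the bound on the number of unmatched indices.

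**Step 5: Interpolation.** For a matched $j$, let $w(t)=s_jh_{\pi(j)}(\mathbf Z^{j\to t})-t$. Then

$$|w(Z_j)|\le|w(1)|+|w(-1)|+\frac12\int_{-1}^1|w''(t)|\,dt.$$

The first two terms have means $\lesssim q$ by (12). By (1) and the chain rule,

$$\mathbb E\int_{-1}^1|w''|\le2L\,\mathbb E|\partial_j^2h_{\pi(j)}(\mathbf Z)|\le2L^3\,\mathbb E\|\nabla^2f'_{\pi(j)}(\mathbf X)\|+2L^2\,\mathbb E|\partial_j^2g(\mathbf Z)|.$$

Let $\omega'$ be the function in Definition 3 for the second model. Its Lipschitz bound gives $\mathbb E\omega'(\mathbf X)\le\mathbb E\omega'(\mathbf X')+L\varepsilon\le\kappa+L\varepsilon$. So the matched indices contribute $\lesssim(q+\kappa)d$ to the sum in (b).

An unmatched index contributes at most $2+\mathbb E|h_{\pi(j)}(\mathbf Z)-Z'_{\pi(j)}|$. By (4), these contributions sum to $\lesssim(q+\varepsilon)d$. This proves (b). ∎

## C Proof of Theorem 5

Let $\varepsilon\in(0,1)$, to be chosen at the end.

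**A net of models.** For a model in $\mathcal M_L$, the map $\Phi=g\circ F$ on $[-1,1]^{K+d}$ satisfies $|\Phi|\le2L\sqrt d$ and $\|D\Phi\|_F^2\le2L^4d$. Expand it in the orthonormal tensor cosine basis, with coefficients $\hat\Phi_{\mathbf n}\in\mathbb R^m$ for $\mathbf n\in\mathbb N_0^{K+d}$. Parseval's identity gives

$$\sum_{\mathbf n}|\mathbf n|^2|\hat\Phi_{\mathbf n}|^2=\frac4{\pi^2}\,\mathbb E\|D\Phi\|_F^2\le L^4d.$$

Let $R=\lceil L^4/\varepsilon^2\rceil$. Discarding the terms with $|\mathbf n|^2>R$ changes $\Phi$ by at most $\varepsilon\sqrt d$ in $L^2$. The remaining multi-indices have sum at most $R$, so there are at most $N_0=(K+d+1)^R$ of them.

The retained coefficients lie in a ball of radius $2L\sqrt d$ and dimension at most $mN_0$. Cover this ball with at most $N=(1+4L/\varepsilon)^{mN_0}$ balls of radius $\varepsilon\sqrt d$. For each small ball that contains the coefficients of a $\kappa$-flat model, choose one such model.

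Let $P_1,P_2,\ldots$ be the data distributions of the chosen models. Coupling two models through the same $(\mathbf C,\mathbf U)$ shows that some index $a^*$ satisfies $W_1(P_{a^*},P_{\mathbf X})\le4\varepsilon\sqrt d$.

**Selecting a model.** By Kantorovich duality, for each pair $(a,b)$ there is a 1-Lipschitz function $\psi_{ab}$ on $\mathbb R^m$ with $\int\psi_{ab}\,d(P_a-P_b)=W_1(P_a,P_b)$. Normalize it to vanish at zero, and clip it to $[-2L\sqrt d,2L\sqrt d]$. The clipping does not change it on the supports of the $P_a$. Define

$$\|P-P'\|_*=\max_{a,b}\Big|\int\psi_{ab}\,d(P-P')\Big|.$$

This quantity is at most $W_1(P,P')$, with equality for two members of the net. Let $\hat P$ be the empirical distribution of the sample. Choose $\hat a$ to minimize $\|P_a-\hat P\|_*$, and return the encoder of that model.

Suppose $n\ge8L^2\varepsilon^{-2}\log(2N^2/\beta)$. By Hoeffding's inequality and a union bound, $\|\hat P-P_{\tilde{\mathbf X}}\|_*\le\varepsilon\sqrt d$ with probability at least $1-\beta$. On that event,

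$$W_1(P_{\hat a},P_{a^*})\le2\|P_{a^*}-\hat P\|_*\le(10\varepsilon+2\nu)\sqrt d.$$

Hence $W_1(P_{\hat a},P_{\mathbf X})\le(14\varepsilon+2\nu)\sqrt d$. By Theorem 4b, the error of $\hat f(\mathbf X)$ is $\lesssim\kappa+\varepsilon^\gamma+\nu^\gamma$. Replacing $\mathbf X$ by $\tilde{\mathbf X}$ adds at most $L\nu$.

Finally, take $\varepsilon=c_L\delta^{1/\gamma}$ for a small constant $c_L$. Since $K+d+1\ge2$, the sample size in the theorem is sufficient once $A_L$ is large. ∎

## D Proofs of Propositions 6–8

**Proof of Proposition 6a.** The rescaling preserves (R1), and the second derivatives of $g$ and $f$ have bilinear norm at most $B/\sqrt d$. This gives flatness with the constant function $\omega=B/\sqrt d$.

The matrices $D^2g[v,\cdot]$ and $D^2f[v,\cdot]$ have rank at most $d$, which gives (R2). A matrix $M$ of rank at most $d$ has nuclear norm at most $\sqrt d\,\|M\|_F$, which gives (R3). ∎

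**Proof of Proposition 6b.** Invert the layers of $G$ in reverse order, using pseudoinverses and $\sigma^{-1}$. This gives a network $H$ with $H\circ G=\mathrm{id}$. Put $f=W^\top H$.

Every layer $u$ of either network satisfies (R1), (R2), and (R3) without the rank restriction. It also satisfies

$$\|D^2u(x)-D^2u(y)\|_F\le L|x-y|.\tag{14}$$

These four properties together pass to compositions, with a larger $L$. To check (14), take differences term by term in

$$D^2(u_2\circ u_1)=D^2u_2[Du_1,Du_1]+Du_2\,D^2u_1.$$

Changes in the second derivatives are controlled by (14) and (R1). By (R2), a change $J$ in a first derivative has Frobenius norm at most a constant times $|x-y|$. Its contribution is controlled by $\|D^2u_2[J\,\cdot,\cdot]\|_F\le L\|J\|_F$, which follows from (R2), or by $\|J\,D^2u_1\|_F\le L\|J\|_F$, which follows from the unrestricted (R3).

The offset bounds give $|g(0)|\le L\sqrt d$. So the model lies in $\mathcal M_L$ for some $L=L(B,N)$. By (14), the function $\omega(\mathbf x)=d^{-1}\sum_j\|\nabla^2f_j(\mathbf x)\|$ is $(L/\sqrt d)$-Lipschitz.

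Fix $\mathbf z\ne0$ and condition on $\mathbf y=W\mathbf z$. With $c_j=z_j/|\mathbf z|$, the column $w_j=W\mathbf e_j$ has the representation

$$w_j=c_j\,\mathbf y/|\mathbf y|+\sqrt{1-c_j^2}\;\theta,$$

where $\theta$ is uniform on the unit sphere of $\mathbf y^\perp$. We have $|w_j-\theta|\le\sqrt2|c_j|$ and $d^{-1}\sum_j|c_j|\le d^{-1/2}$.

For the decoder, $\partial_j^2g(\mathbf z)=T[w_j,w_j]$ with $T=D^2G(\mathbf y)$. Let $\Pi$ be the projection onto $\mathbf y^\perp$. The fourth moments of the sphere, together with (R2) and (R3), give

$$\mathbb E\,|T[\theta,\theta]|^2=\frac{|T[\Pi]|^2+2\|T[\Pi\,\cdot,\Pi\,\cdot]\|_F^2}{(d-1)(d+1)}\le\frac{3L^2}{d+1}.$$

Replacing $\theta$ by $w_j$ changes $|T[\theta,\theta]|$ by at most $2L|w_j-\theta|$. The average of $\mathbb E|\partial_j^2g(\mathbf z)|$ over $j$ is therefore $\lesssim d^{-1/2}$.

For the encoder, let $S(w)=\nabla^2(w\cdot H)(G(\mathbf y))$, so that $\nabla^2f_j(g(\mathbf z))=S(w_j)$. By (R3), $\|S(w)\|\le L|w|$. For an orthonormal basis $(v_a)$ of $\mathbf y^\perp$, (R2) gives $\|\sum_aS(v_a)^2\|\le L^2$.

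Symmetric $m\times m$ matrices $S_a$ and independent standard normal variables $\gamma_a$ satisfy

$$\mathbb E\Big\|\sum_a\gamma_aS_a\Big\|\le\Big(2\log(2m)\,\Big\|\sum_aS_a^2\Big\|\Big)^{1/2}$$

(Tropp, 2015, Theorem 4.1.1). The length and direction of a Gaussian vector are independent, so $\mathbb E\|S(\theta)\|\lesssim\sqrt{\log(2m)/d}$. Replacing $\theta$ by $w_j$ adds $\lesssim d^{-1/2}$ on average over $j$. Integrating both bounds over $\mathbf Z$ completes the proof. ∎

**Proof of Proposition 7.** Let $d=3n$. For $x,y\in\mathbb R^n$ and signs $\zeta_{abc}$, put

$$N_a(x,y)=\frac1n\sum_{b,c}\zeta_{abc}\,x_by_c.$$

For large $n$, independent random signs have the following two properties with high probability.

- We have $|N(x,y)|\le A|x||y|/\sqrt n$ for an absolute constant $A$. This follows from Hoeffding's inequality and a union bound over $1/4$-nets of three unit spheres.
- The Gram matrix $\big(n^{-2}\sum_{b,c}\zeta_{abc}\zeta_{a'bc}\big)_{a,a'}$ is at least $I/2$. Indeed, an $n^2\times n$ matrix of independent signs has least singular value $n-O(\sqrt n)$ with high probability (Vershynin, 2018, Theorem 4.6.1).

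Fix such signs. Let $\chi$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Define

$$g(x,y,w)=\Big(x,\ y,\ w+\lambda\,\chi\big((|x|^2+|y|^2)/d\big)\,N(x,y)\Big).$$

Its inverse is obtained by changing the sign of $\lambda$. By the first property, the pair satisfies the hypotheses of Proposition 6a with $B$ depending only on $\lambda$.

Let $\mathbf Z=(x,y,w)$ be uniform on $Q$, where the cutoff equals one. Then $N(x,y)$ is uncorrelated with $\mathbf Z$ and has covariance at least $I/18$. Consider an affine function of $\mathbf X$ with coefficient vector $u$ on the third block. Its covariance with $w_a$ is $u_a/3$, and its variance is at least $\lambda^2|u|^2/18$. Since $\operatorname{Var}(w_a)=1/3$, the squared correlation is at most $6/\lambda^2$. ∎

**Proof of Proposition 8.** Let $\chi:\mathbb R\to[0,1]$ be a nonzero smooth function with compact support in $(0,1)$. Group the coordinates in pairs. Let $T$ rotate each pair $(z_1,z_2)$ through the angle

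$$\theta=c_0\kappa\,\chi(z_1^2+z_2^2).$$

The map $T$ preserves the uniform law on $Q$. Both $T$ and $T^{-1}$ act separately on each pair, with second derivatives of size $O(c_0\kappa)$. They are therefore regular with an absolute constant.

Give both models uniform factors, and take $(g,f)=(\mathrm{id},\mathrm{id})$ and $(g',f')=(T^{-1},T)$. The models have the same data distribution. They are $\kappa$-flat when $c_0$ is a small absolute constant.

By symmetry it suffices to consider $f_1'(\mathbf X)=Z_1\cos\theta-Z_2\sin\theta$. If $j\ne2$, reversing the sign of $Z_2$ preserves $Z_j$, $\theta$ and the law of $\mathbf Z$. The triangle inequality then gives

$$\mathbb E\,|f_1'(\mathbf X)-\psi(Z_j)|\ge\mathbb E\,|Z_2\sin\theta|\ge c\kappa.$$

If $j=2$, reversing the sign of $Z_1$ gives the lower bound $\mathbb E|Z_1\cos\theta|\ge c\ge c\kappa$. ∎
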